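\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}

\title{On the reconstruction of well-formed neural codes\\ from their toric ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The toric ideal of a neural code has one variable for each codeword. We ask how much of the code can be recovered once the names of these variables are erased. We show that two well-formed codes on $n$ neurons have the same toric ideal, up to renaming variables, if and only if they differ by a relabeling of neurons and at most $n$ moves that we call slides. Consequently, the ideal of a well-formed code determines the graph of crossings between place fields up to isomorphism. When no neighborhood in this graph contains another, it determines the code among well-formed codes, up to relabeling. The slides take place in a wider class, the transverse codes. We parametrize the transverse codes with a given ideal by tuples of spanning trees, and we find one in polynomial time from any binomial generating set. As applications, we show that a graph is determined by its stable set ring, and we decide which Hibi rings are stable set rings.
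\end{abstract}

\section{Introduction}

A place cell is a neuron that is active while an animal occupies a particular region, called its place field \cite{OD71}. The place fields of several such cells form an Euler diagram, and the corresponding neural code lists the zones of that diagram. Gross, Obatake, and Youngs \cite{GOY} attached a toric ideal to each code in order to recognize inductively pierced codes, whose diagrams can be built one curve at a time. Hoch, Muthiah, and Obatake \cite{HMO} continued this work for well-formed codes by looking for cubics, and for ``friendly'' pairs of quadratics, of prescribed forms.

The forms in \cite{HMO} are prescribed through the subscripts of the variables. These subscripts are the codewords, so anyone who can read them already knows the code. It is therefore natural to ask what information lies in the ideal itself. \emph{If the subscripts are erased, how much of a well-formed code can be recovered from its toric ideal?}

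Something is lost, since the well-formed codes with no nontrivial toric relations are exactly the 0-inductively pierced codes \cite{GOY}, however their fields are nested. Similarly, Beer et al.\ \cite[Section 4]{Beer} use row operations to undo the nesting in one family of 1-inductively pierced codes without changing the ideal. To our knowledge, the general question has not been considered. More is known about the neural ideal, which is a different invariant. The homomorphisms preserving neural ideals are classified in \cite{JOY}, and piercings can be detected from the canonical form \cite{CJYZ} and counted using Betti numbers \cite{GRSY}.

Here we answer the question. Theorem~\ref{main} shows that all coincidences between toric ideals of well-formed codes come from one move, the slide, which replaces certain fields $U_i$ by their symmetric differences with a field $U_t$. Its model is Whitney's description of the graphs that share a cycle matroid \cite{Whitney}. A slide can destroy well-formedness, so we work in the larger class of transverse codes, which is closed under slides. Theorem~\ref{trees} lists the transverse codes with a given ideal, and Theorem~\ref{algorithm} computes one of them. For well-formed 2-inductively pierced codes, Theorem~\ref{planar} shows that the slides can be chosen to keep the code well-formed. Transverse codes also include the stable sets of a graph and the order ideals of a poset, and this leads to Corollary~\ref{hibi} on stable set rings and Hibi rings.

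Section 2 collects definitions and the earlier results that we use. Section 3 contains the theorems and their proofs, and Section 4 describes what remains open.

\section{Background}

Our terminology mostly follows \cite{HMO}. A \emph{code} on $n$ neurons is a set $\C\subseteq\{0,1\}^n$ containing the zero word. We regard codewords as vectors in $\R^n$, with standard basis $e_1,\dots,e_n$. For $\Lambda\subseteq[n]=\{1,\dots,n\}$, let $\R^\Lambda$ be the span of the $e_i$ with $i\in\Lambda$. The \emph{restricted code} $\C|_\Lambda$ is the projection of $\C$ to $\R^\Lambda$. We say that $\Lambda$ \emph{spans a cube} if $\C$ contains a translate of $\{0,1\}^\Lambda$.

Sets $U_1,\dots,U_n$, called \emph{place fields}, \emph{realize} $\C$ if the codewords are exactly the membership patterns of points. The points with a given pattern form a \emph{zone}.

\begin{defn}\label{wf}
A code is \emph{well-formed} if it is realized by the interiors of simple closed curves in $\R^2$ such that
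\begin{enumerate}
\item the curves meet in finitely many points, and at each of these exactly two curves meet and cross each other;
\item every zone is connected, that is, different components of the complement of the curves have different codewords.
\end{enumerate}
\end{defn}

We do not require the place fields to be convex.

\begin{defn}
The \emph{toric ideal} $I_\C$ is the kernel of the map
\[
\mathbb F_2[p_c\mid c\in\C]\longrightarrow\mathbb F_2[x_1,\dots,x_n],\qquad p_c\longmapsto x^c .
\]
A bijection $\beta:\C\to\D$ of codes is a \emph{toric isomorphism} if the renaming $p_c\mapsto p_{\beta(c)}$ carries $I_\C$ onto $I_\D$.
\end{defn}

As in \cite{HMO}, we keep the variable $p_0$, so $p_0-1\in I_\C$. A binomial $p^u-p^v$ lies in $I_\C$ exactly when $\sum_c(u_c-v_c)c=0$, and these binomials span $I_\C$ \cite[Lemma 4.1]{Sturmfels}. Hence a bijection is a toric isomorphism if and only if it extends to a linear isomorphism between the real spans of the two codes. We use the same letter for the extension.

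\begin{defn}
Distinct neurons $i,j$ \emph{cross} if $\C|_{\{i,j\}}$ has four words. The \emph{crossing graph} $G(\C)$ has vertex set $[n]$ and the crossing pairs as its edges. We write $N(i)$ for the set of neighbors of $i$. A neuron $i$ \emph{dominates} a neuron $t\ne i$ if $N(t)\subseteq N(i)$.
\end{defn}

If $i$ dominates $t$, then $i$ and $t$ do not cross, because $i\notin N(i)$.

Pajor's form of the Sauer--Shelah lemma \cite{Pajor} states that there are at least $|\C|$ sets $\Lambda$ with $\C|_\Lambda=\{0,1\}^\Lambda$. Each such set is a clique of $G(\C)$, where the empty set counts as a clique. This gives the following bound.

\begin{lem}\label{count}
A code has at most as many words as its crossing graph has cliques. In particular, if no two neurons of $\Lambda$ cross, then $\C|_\Lambda$ has at most $|\Lambda|+1$ words.
\end{lem}

We use the combinatorial definition of piercing from \cite{CJYZ}.

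\begin{defn}
Let $Q\subseteq\C$ be a translate of $\{0,1\}^\Lambda$. The code $(\C\times\{0\})\cup(Q\times\{1\})$ is obtained from $\C$ by a \emph{$|\Lambda|$-piercing}. A code is \emph{$k$-inductively pierced} if, up to relabeling, it is built from the code on no neurons by $j$-piercings with $j\le k$.
\end{defn}

The new neuron crosses exactly the neurons in $\Lambda$, and crossings among the old neurons are unchanged. By induction, in an inductively pierced code every clique spans a cube, and the number of codewords equals the number of cliques.

The \emph{canonical form} of $\C$ consists of the products $\prod_{i\in\sigma}x_i\prod_{j\in\rho}(1-x_j)$, with $\sigma\cap\rho=\emptyset$, that vanish on $\C$ and are minimal under divisibility.

\begin{prop}[{\cite[Theorems 5 and 12]{CJYZ}}]\label{known}
Let $\C$ be a code in which every neuron fires and no two neurons fire in exactly the same codewords.
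\begin{enumerate}
\item $\C$ is $k$-inductively pierced if and only if every element of its canonical form has degree two and $G(\C)$ is chordal with no clique of size $k+2$.
\item Suppose $\C$ is 2-inductively pierced. Suppose also that for each edge $k\ell$ of $G(\C)$, the fields indexed by $N(k)\cap N(\ell)$, ordered by containment, form a disjoint union of at most two chains. Then $\C$ is realized by discs satisfying condition 1 of Definition~\ref{wf}.
\end{enumerate}
\end{prop}

\section{Main Results}

The friendly pairs of \cite{HMO} extract information from the way that two quadratics overlap. We will instead gather the quadratics into matrices.

\begin{defn}
A \emph{step} of $\C$ is a nonzero difference $d$ of two codewords. Its \emph{wall} is
\[
W(d)=\{a\in\C\mid a+d\in\C\}.
\]
Let $V(d)$ be the span of the differences of elements of $W(d)$. The \emph{weight} of $d$ is $w(d)=\dim V(d)$.
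\end{defn}

The $2\times2$ minors of the matrix with columns $(p_a,p_{a+d})^{\mathsf T}$, for $a\in W(d)$, lie in $I_\C$. We have $w(-d)=w(d)$, and toric isomorphisms preserve steps, walls, and weights. In a diagram, the zones just outside the $i$th curve belong to $W(e_i)$. Our task is to pick out the steps $e_i$ without using coordinates.

\begin{lem}\label{wall}
Let $d$ be a step of any code, and let $i\in\supp(d)$. Then $V(d)\subseteq\R^{N(i)}$. In particular $w(d)\le|N(i)|$, and if equality holds, then every other neuron in $\supp(d)$ dominates $i$.
\end{lem}

\begin{proof}
Suppose $a,a'\in W(d)$ differ in coordinate $k$. Since $a+d$ and $a'+d$ are both binary, $d_k=0$. The words $a,a+d,a',a'+d$ therefore have four different restrictions to $\{i,k\}$, and $k\in N(i)$. This proves the containment. If $w(d)=|N(i)|$, then $\R^{N(i)}=V(d)\subseteq\R^{N(j)}$ for every $j\in\supp(d)$.
\end{proof}

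\begin{defn}
A code is \emph{transverse} if, for every neuron $i$, the vector $e_i$ is a step and $w(e_i)=|N(i)|$. The last condition is equivalent to $V(e_i)=\R^{N(i)}$.
\end{defn}

A transverse code spans $\R^n$ and satisfies the standing hypotheses of Proposition~\ref{known}.

\begin{prop}\label{transverse}
If every vertex and every edge of $G(\C)$ spans a cube, then $\C$ is transverse. In particular, well-formed codes and inductively pierced codes are transverse.
\end{prop}

\begin{proof}
A cube spanned by $\{i\}$ makes $e_i$ a step, and a cube spanned by $\{i,j\}$ gives $e_j\in V(e_i)$. This proves the first statement, which covers inductively pierced codes.

Now take a realization satisfying condition 1 of Definition~\ref{wf}. The two zones at a point lying on the $i$th curve alone show that $\{i\}$ spans a cube. If the $i$th and $j$th curves are disjoint, then their interiors are nested or disjoint, so $i$ and $j$ do not cross. If the curves meet, the four zones at a common point show that $\{i,j\}$ spans a cube.
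\end{proof}

The proof also shows that, in such a realization, two neurons cross exactly when their curves meet. We next show that these crossings are forced by the ideal.

\begin{prop}\label{subgraph}
Let $\beta:\C\to\D$ be a toric isomorphism, where $\C$ is a transverse code on $n$ neurons and $\D$ is any code. The neurons of $\D$ can be numbered so that $j\in\supp\beta(e_j)$ for all $j\in[n]$. For every such numbering, $G(\C)$ is a subgraph of $G(\D)$, and the two graphs are equal if $\D$ is transverse.
\end{prop}

\begin{proof}
The matrix with columns $\beta(e_j)$ has a nonzero $n\times n$ minor. A nonzero term in the expansion of this minor gives the numbering. If $k$ crosses $j$ in $\C$, then $e_k\in V(e_j)$, so $\beta(e_k)\in V(\beta(e_j))$. By Lemma~\ref{wall}, every neuron in $\supp\beta(e_k)$ crosses $j$ in $\D$. In particular $k$ does.

If $\D$ is transverse, then it has $n$ neurons. The same argument applied to $\beta^{-1}$ shows that $G(\D)$ has no more edges than $G(\C)$.
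\end{proof}

\begin{ex}
Convexity cannot replace transversality in the last statement. Two crossing discs together with their intersection realize $\{000,100,010,111\}$, and three disjoint discs realize $\{000,100,010,001\}$. Both toric ideals are $\langle p_{000}-1\rangle$, but only the first code has a crossing.
\end{ex}

We now introduce the move. Write $\oplus$ for addition modulo 2.

\begin{defn}
Let $\C$ be transverse. Let $d$ be a step and $t$ a neuron with $d_t=1$ and $w(d)=|N(t)|$, and put $S=\supp(d)\setminus\{t\}$. The \emph{slide} of $t$ along $d$ is the map $\tau$ on $\C$ given by
\[
\tau(c)_i=\begin{cases}c_i\oplus c_t& i\in S,\\ c_i& i\notin S.\end{cases}
\]
\end{defn}

Thus a slide replaces $U_i$ by $U_i\mathbin{\triangle}U_t$ for each $i\in S$. By Lemma~\ref{wall}, each of these neurons dominates $t$. A similar domination condition governs the transvections of graph groups \cite{Servatius}, and Proposition~\ref{subgraph} is analogous to Droms's theorem that a graph group determines its graph \cite{Droms}.

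\begin{ex}\label{small}
Take the code $\{000,100,001,101,011,111\}$ used as a running example in \cite{HMO}. Here $N(2)=N(3)=\{1\}$. The step $e_2+e_3$ has wall $\{000,100\}$ and weight 1. Sliding neuron 2 along it gives $\{000,100,001,101,010,110\}$. As Figure~\ref{fig} shows, we may picture $U_2$ traveling along the boundary of $U_1$ until it has left $U_3$.
\end{ex}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
\draw (0,0) circle (1); \draw (1,0) circle (0.9); \draw (1,0) circle (0.5);
\node at (-0.9,1) {$U_1$}; \node at (1.9,0.85) {$U_3$}; \node at (1.25,0) {\scriptsize $U_2$};
\draw[->] (2.5,0)--(3.6,0);
\draw (5.7,0) circle (1); \draw (6.7,0) circle (0.9); \draw (4.7,0) circle (0.5);
\node at (4.8,1) {$U_1$}; \node at (7.6,0.85) {$U_3$}; \node at (4.45,0) {\scriptsize $U_2$};
\end{tikzpicture}
\caption{Realizations of the codes in Example~\ref{small}, before and after the slide.}\label{fig}
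\end{figure}

\begin{lem}\label{slide}
Let $\tau$ be the slide of $t$ along $d$ in a transverse code $\C$. Then $\tau$ is a toric isomorphism onto a transverse code with the same crossing graph. Its linear extension sends $d$ to $e_t$, and sends $e_i$ to $\pm e_i$ for $i\ne t$.
\end{lem}

\begin{proof}
A neuron $i\in S$ does not cross $t$, so $(c_i,c_t)$ omits one of the values $11$, $01$, $10$. Accordingly, $c_i\oplus c_t$ agrees on all of $\C$ with $c_i+c_t$, with $c_i-c_t$, or with $c_t-c_i$. Hence $\tau$ is the restriction of an invertible linear map that sends $e_i$ to $\pm e_i$ for $i\ne t$. Fix $a\in W(d)$ and put $b=a+d$. Then $a_t=0$ and $b_t=1$, so
\begin{equation}\label{ab}
\tau(a)=a,\qquad \tau(b)=a+e_t .
\end{equation}
Thus $\tau(d)=e_t$.

We claim that neurons $i,k$ that do not cross in $\C$ do not cross in $\tau(\C)$. This is clear if neither lies in $S$, so assume $i\in S$. If $k=t$, then $(\tau(c)_i,\tau(c)_k)$ is a function of $(c_i,c_k)$ and takes at most three values. Suppose $k\ne t$. Since $k\notin N(i)$ and $N(t)\subseteq N(i)$, no two of $i,k,t$ cross. By Lemma~\ref{count}, $\C|_{\{i,k,t\}}$ has at most four words. The pair $(\tau(c)_i,\tau(c)_k)$ depends only on the restriction of $c$ to $\{i,k,t\}$. The words $a$ and $b$ have different restrictions, but by \eqref{ab} they give the same pair. So again there are at most three values, and the claim follows.

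Let primes refer to $\tau(\C)$. We have shown that $N'(i)\subseteq N(i)$ for all $i$. Since $\tau$ preserves weights, each $e_i$, including $e_t$, is a step of $\tau(\C)$ of weight $|N(i)|$. Lemma~\ref{wall} gives
\[
|N(i)|=w'(e_i)\le|N'(i)|\le|N(i)|.
\]
So $N'(i)=N(i)$, and $\tau(\C)$ is transverse.
\end{proof}

\begin{defn}
A \emph{frame} of a code is a basis of its span that consists of steps and has the largest total weight among all such bases. We disregard the order and the signs of its members.
\end{defn}

Frames are defined from the linear relations among the codewords, so they depend only on the ideal with its subscripts erased.

\begin{thm}\label{main}
Let $\C$ be a transverse code on $n$ neurons.
\begin{enumerate}
\item Consider toric isomorphisms $\beta$ from $\C$ onto transverse codes, up to relabeling the neurons of the target. The rule $\beta\mapsto\{\beta^{-1}(e_1),\dots,\beta^{-1}(e_n)\}$ is a bijection from these to the frames of $\C$.
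\item If the frame of $\beta$ has $r$ members that are not of the form $\pm e_i$, then $\beta$ is a composition of at most $r$ slides and a relabeling.
\end{enumerate}
In particular, two well-formed codes on $n$ neurons have the same toric ideal up to renaming variables if and only if they differ by at most $n$ slides and a relabeling.
\end{thm}

\begin{proof}
Let $B=\{f_1,\dots,f_n\}$ be any basis consisting of steps. Using a nonzero term of its determinant, number it so that $j\in\supp(f_j)$ for all $j$. By Lemma~\ref{wall},
\begin{equation}\label{weights}
w(f_j)\le|N(j)|=w(e_j).
\end{equation}
So the standard basis is a frame, and $B$ is a frame exactly when equality holds in \eqref{weights} for every $j$. If $\beta:\C\to\D$ is a toric isomorphism and $\D$ is transverse, then the standard basis is likewise a frame of $\D$, and its preimage is a frame of $\C$.

If $\beta$ and $\gamma$ give the same frame, then $\beta\gamma^{-1}$ is a signed permutation of coordinates carrying one transverse code to another. Every neuron fires, so all the signs are positive. Thus the rule is injective.

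It remains to show that a frame $B$ with $r$ nonstandard members is carried to the standard basis, up to order and signs, by at most $r$ slides. We use induction on $r$, the case $r=0$ being trivial. Number $B$ as above, and choose a nonstandard member $f_t$, with its sign chosen so that its $t$th entry is 1. Since equality holds in \eqref{weights}, we may slide $t$ along $f_t$. The vector $\pm e_t$ is not in $B$, since by our numbering it could only be $f_t$. By Lemma~\ref{slide}, the slide sends $f_t$ to $e_t$ and fixes every standard member of $B$ up to sign. The image of $B$ is therefore a frame of a transverse code with at most $r-1$ nonstandard members. This completes the induction.

The final statement follows from Proposition~\ref{transverse} and Lemma~\ref{slide}.
\end{proof}

\begin{cor}\label{rigid}
Let $\C$ be a transverse code in which no neuron dominates another. Then every toric isomorphism from $\C$ onto a transverse code is a relabeling of neurons.
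\end{cor}

\begin{proof}
Every slide of $\C$ has $S=\emptyset$ and is the identity.
\end{proof}

For instance, the corollary applies to every well-formed diagram in which each two curves meet. When there is domination, we can list all the frames.

\begin{defn}
A \emph{twin class} is a maximal set $T$ of neurons with the same neighborhood. A step $d$ has \emph{type} $T$ if $w(d)=|N(t)|$ for some $t\in T\cap\supp(d)$.
\end{defn}

In this situation $V(d)=\R^{N(t)}$, so a step has at most one type. Suppose $\C$ is transverse. No two neurons of $T$ cross, so $\C|_T$ has at most $|T|+1$ words. These words affinely span $\R^T$, so there are exactly $|T|+1$ of them and they are affinely independent. The projection to $\R^T$ of a step of type $T$ is therefore the difference of a unique pair of words of $\C|_T$. Let $M_T$ be the multigraph with vertex set $\C|_T$ that has one edge, joining this pair, for each step $\pm d$ of type $T$.

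\begin{thm}\label{trees}
The frames of a transverse code are exactly the sets obtained by choosing one spanning tree of $M_T$ for each twin class $T$ and taking the union.
\end{thm}

\begin{proof}
By the equality case of \eqref{weights}, a frame consists of $|T|$ steps of type $T$ for each $T$. Conversely, any such collection has total weight $\sum_j|N(j)|$, so it is a frame if and only if it is linearly independent.

By Lemma~\ref{wall}, a step of type $T$ is supported on $T$ and on neurons of strictly larger degree. If we order the twin classes by degree, the matrix of the collection is therefore block triangular. The diagonal block for $T$ consists of the projections to $\R^T$ of the chosen steps of type $T$. The vertices of $M_T$ are affinely independent, so this block is invertible exactly when the chosen edges form a spanning tree.
\end{proof}

\begin{ex}
In Example~\ref{small}, $M_{\{1\}}$ is an edge and $M_{\{2,3\}}$ is a triangle, so there are three frames. For a 0-inductively pierced code on $n\ge1$ neurons there is one twin class, its multigraph is $K_{n+1}$, and there are $(n+1)^{n-1}$ frames. Take $n\ge3$ nested fields. The standard frame is then a path in $K_{n+1}$, and some spanning tree shares no edge with it. A slide changes at most one member of the frame, so the corresponding isomorphism needs exactly $n$ slides.
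\end{ex}

Because frames are bases of maximum weight, they can be found greedily.

\begin{thm}\label{algorithm}
Let a toric ideal $I$ in $m$ variables be given by any generating set of binomials. In time polynomial in $m$ and the size of this set, one can decide whether $I$ is, after renaming variables, the toric ideal of a transverse code, and produce such a code if it is.

If $I$ is known to come from a well-formed code, it suffices to be given the homogeneous quadratic binomials in $I$ and the variable that is congruent to $1$.
\end{thm}

\begin{proof}
The vectors $u-v$, for the given generators $p^u-p^v$, span the space $L\subseteq\Q^m$ of linear relations of the configuration defining $I$. The images of the unit vectors in $\Q^m/L$ are thus a linear copy of that configuration. Reject unless they are distinct and one of them is zero.

Steps, weights, and frames make sense for this set of vectors. There are fewer than $m^2$ steps, and each weight is found by Gaussian elimination. Go through the steps in order of decreasing weight, keeping each one that is independent of those already kept. This greedy procedure yields a basis of maximum weight \cite{Edmonds}, that is, a frame. Write the $m$ vectors in this basis. Accept if, after changing the signs of any nonpositive coordinates, they form a transverse code. An accepted code has toric ideal $I$. If $I$ comes from a transverse code, then we accept by Theorem~\ref{main}.

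Now let $\C$ be well-formed. We must show that the relations given by $p_0-1$ and the homogeneous quadratic binomials span $L$. Equivalently, every function $g:\C\to\Q$ that respects these relations must be linear. The quadratics show that $g(a+e_i)-g(a)$ has the same value $\lambda_i$ for all $a\in W(e_i)$. So $g(c)-\sum_i\lambda_ic_i$ takes equal values on zones that share an arc. The plane remains connected when the crossing points are removed, so this function is constant. It vanishes at the zero word, and hence $g$ is linear.
\end{proof}

We turn to 2-inductively pierced codes, for which we can tell exactly which frames give well-formed codes.

\begin{lem}\label{pierced}
A transverse code $\D$ that is torically isomorphic to a $k$-inductively pierced code is $k$-inductively pierced.
\end{lem}

\begin{proof}
By Propositions~\ref{known} and~\ref{subgraph}, $G(\D)$ is chordal and has no clique of size $k+2$, and its number of cliques is $|\D|$. Let $\widehat\D\supseteq\D$ consist of all binary words whose restriction to each set of at most two neurons occurs in $\D$. It has the same crossing graph as $\D$, so $\widehat\D=\D$ by Lemma~\ref{count}. Thus $\D$ is defined by clauses with at most two literals. The elements of the canonical form correspond to the minimal clauses valid on $\D$. These are derivable by resolution, so they also have at most two literals. None has fewer, since each neuron takes both values. Now apply Proposition~\ref{known}.
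\end{proof}

Let $\C$ be 2-inductively pierced, let $k\ell$ be an edge of $G(\C)$, and put $A=N(k)\cap N(\ell)$. Define a graph $Y_{k\ell}$ whose vertices are the translates of $\{0,1\}^{\{k,\ell\}}$ contained in $\C$, which we call \emph{squares}. Join two squares by an edge labeled $j\in A$ if they differ by $\pm e_j$.

By Lemma~\ref{wall}, the squares differ from one another only in coordinates belonging to $A$. No two neurons of $A$ cross, so $\C|_A$ has at most $|A|+1$ words. Every clique spans a cube, so there is at least one square and every label $j\in A$ occurs. It follows that restriction to $A$ identifies the squares with the words of $\C|_A$, and that these are $|A|+1$ affinely independent points. Hence each label occurs exactly once, and $Y_{k\ell}$ is a tree.

\begin{lem}\label{path}
A 2-inductively pierced code $\C$ is well-formed if and only if every $Y_{k\ell}$ is a path.
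\end{lem}

\begin{proof}
Let $G(\C)$ have $\kappa$ components and $\varepsilon$ edges. A 0-, 1-, or 2-piercing increases both $|\C|$ and $\kappa+2\varepsilon$ by 1, 2, or 4, respectively. So $|\C|=1+\kappa+2\varepsilon$. By Euler's formula, a realization satisfying condition 1 of Definition~\ref{wf} with $\nu$ crossing points has $1+\kappa+\nu$ regions. Two curves that meet do so at least twice. Therefore such a realization has connected zones if and only if any two curves meet at most twice.

Root $Y_{k\ell}$ at the zero word of $\C|_A$. The support of the word at a vertex is the set of labels on the path from the root to that vertex. If $Y_{k\ell}$ is a path, the containment order on $A$ is thus a disjoint union of at most two chains. When this holds for all edges $k\ell$, Proposition~\ref{known} gives a realization by discs, and its zones are connected by the previous paragraph.

Conversely, take a well-formed realization. Curves $k$ and $\ell$ meet in exactly two points $q,q'$, which cut them into four arcs. Suppose that for some $j\in A$, the points $q,q'$ lie on the same side of curve $j$. Then curve $j$ crosses each arc an even number of times, so it meets exactly one arc of curve $k$ and one arc of curve $\ell$. It therefore misses the region bounded by the other two arcs. This is impossible, because $\{j,k,\ell\}$ spans a cube. So the words of $\C|_A$ at $q$ and $q'$ differ in every coordinate, and the path between them in $Y_{k\ell}$ uses every edge.
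\end{proof}

Let $F_{k\ell}$ be the spanning forest obtained from $Y_{k\ell}$ by deleting the edges whose label $j$ satisfies $N(j)=\{k,\ell\}$.

\begin{thm}\label{planar}
Let $\C$ be 2-inductively pierced.
\begin{enumerate}
\item $\C$ is torically isomorphic to a well-formed code if and only if every $F_{k\ell}$ is a disjoint union of paths.
\item If $\C$ is well-formed, then every toric isomorphism from $\C$ onto a well-formed code is a composition of slides and relabelings in which all intermediate codes are well-formed and 2-inductively pierced.
\end{enumerate}
\end{thm}

\begin{proof}
Number each frame $B=\{f_1,\dots,f_n\}$ so that $j\in\supp(f_j)$, and let $\C_B$ be the corresponding transverse code, with neuron $j$ corresponding to $f_j$. Proposition~\ref{subgraph}, applied to $\C_B\to\C$, gives $G(\C_B)=G(\C)$. By Lemma~\ref{pierced}, $\C_B$ is 2-inductively pierced. By Lemma~\ref{wall}, $f_j=\pm e_j$ unless $j$ is dominated.

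We determine the possible trees $Y_{k\ell}$ of the codes $\C_B$. If $|A|\le1$, the tree is always a path, so assume $|A|\ge2$. Put $T=\{j\mid N(j)=\{k,\ell\}\}$, which is a twin class or is empty. In a chordal graph the neighbors of a dominated vertex form a clique, since otherwise there would be an induced 4-cycle. As $G(\C)$ has no clique of size four, neither $k$, nor $\ell$, nor any neuron of $A\setminus T$ is dominated. Hence the squares of $\C_B$ correspond to those of $\C$, and its tree consists of $F_{k\ell}$ together with one edge for each member of $B$ of type $T$.

Conversely, take any tree on the squares that contains $F_{k\ell}$. Each of its other $|T|$ edges gives a step $d\in\R^A$, the difference of the two squares. The support of $d$ meets $T$, since the edge joins different components of $F_{k\ell}$. Its wall contains a square, so $w(d)=2$ and $d$ has type $T$. These steps and the $e_j$ with $j\in A\setminus T$ form a basis of $\R^A$. So their projections form a basis of $\R^T$, and they are a spanning tree of $M_T$ when $T\neq\emptyset$.

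Thus choosing the members of type $T$ in a frame is the same as choosing a tree on the squares that contains $F_{k\ell}$. Different edges $k\ell$ have disjoint sets $T$, so by Theorem~\ref{trees} these choices are independent of each other and of the choices for the remaining twin classes. A forest extends to a path on the same vertices exactly when it is a disjoint union of paths. Part 1 now follows from Theorem~\ref{main} and Lemma~\ref{path}.

By Theorem~\ref{main}, frames that differ in one member give codes that differ by one slide and a relabeling. For part 2 we must therefore connect two frames by single exchanges while keeping every tree $Y_{k\ell}$ a path. The remaining twin classes impose no condition, and any two spanning trees of a multigraph are connected by single exchanges.

A spanning path containing $F_{k\ell}$ is a list of the components of $F_{k\ell}$, each with a direction. Reversing an initial segment of the list exchanges at most one edge and gives another such path. These reversals connect all the lists, as in pancake sorting \cite{GP}. Indeed, we can bring the component that should come last to the front, reverse it if necessary, reverse the entire list, and then repeat with the components that precede it.
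\end{proof}

\begin{ex}\label{book}
The codes
\[
\{0,1\}^2\times\{000,100,110,111\}\qquad\text{and}\qquad\{0,1\}^2\times\{000,100,010,001\}
\]
are 2-inductively pierced, and a linear change of the last three coordinates carries one to the other. The first is realized by three nested discs around a crossing point of two circles. For the second, which is \cite[Example 14]{CJYZ}, the tree $Y_{12}$ is a star with three edges, so it is not well-formed. Hence the ideal alone does not determine whether a transverse code is well-formed.
\end{ex}

Finally, we may forget the variables altogether. For a field $K$, let $R_\C=K[sx^c\mid c\in\C]$, graded by the degree in $s$. We use Gubeladze's theorem that two positive affine monoids whose algebras are isomorphic as graded $K$-algebras are themselves isomorphic \cite{Gubeladze}.

\begin{cor}\label{ring}
Let $\C$ and $\D$ be transverse. Then $R_\C\cong R_\D$ as graded algebras if and only if $\D$ is obtained from $\C$ by slides, a relabeling, and a map $c\mapsto c\oplus b$. In this case $G(\C)\cong G(\D)$.
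\end{cor}

\begin{proof}
All the listed operations are restrictions of invertible affine maps, so they preserve the graded ring. Conversely, suppose the rings are isomorphic. Then so are the monoids generated by $\C\times\{1\}$ and $\D\times\{1\}$. An isomorphism matches their minimal generators, so it gives an affine bijection $\alpha:\C\to\D$. Put $b=\alpha(0)$. The map $c\mapsto c\oplus b$ reflects some coordinates, so it carries $\D$ to a transverse code with the same crossing graph. Its composition with $\alpha$ is linear, and Theorem~\ref{main} and Proposition~\ref{subgraph} apply.
\end{proof}

When $\C$ consists of the stable sets of a finite graph, $R_\C$ is the \emph{stable set ring} of the graph. When $\C$ consists of the order ideals of a finite poset, $R_\C$ is its \emph{Hibi ring}. Higashitani and Matsushita \cite{HM} compared these families when the class group has small rank. Let $X$ be the five-element poset with two incomparable elements below a middle element and two incomparable elements above it. Hibi and Li \cite[Corollary 2.3]{HL} proved that the order polytope and the chain polytope of a poset are affinely equivalent exactly when the poset has no subposet $X$. Our results allow the chain polytope to be replaced by the stable set polytope of an arbitrary graph.

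\begin{cor}\label{hibi}
Two finite graphs whose stable set rings are isomorphic as graded algebras are isomorphic. The Hibi ring of a finite poset $P$ is isomorphic as a graded algebra to the stable set ring of a graph $H$ if and only if $P$ has no subposet $X$ and $H$ is isomorphic to the comparability graph of $P$.
\end{cor}

\begin{proof}
In the code of stable sets of $H$, two neurons cross exactly when they are not adjacent in $H$. Each vertex and edge of the crossing graph spans a cube at the zero word. In the code of order ideals of $P$, two neurons cross exactly when they are incomparable. Each antichain $\Lambda$ spans a cube at the ideal of elements lying strictly below some member of $\Lambda$. Both codes are therefore transverse, by Proposition~\ref{transverse}.

Corollary~\ref{ring} now gives the first statement. In the second, it shows that $H$ must be isomorphic to the comparability graph of $P$. The stable sets of that graph are the antichains of $P$, which are the vertices of the chain polytope, while the order ideals are the vertices of the order polytope. As in the proof of Corollary~\ref{ring}, the two rings are isomorphic exactly when these polytopes are affinely equivalent. The theorem of Hibi and Li finishes the proof.
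\end{proof}

\section{Discussion}

The toric ideal of a well-formed code, with its subscripts erased, remembers the code up to slides and relabeling. It retains the crossing graph, and it loses only information about where a dominated field sits relative to the fields that dominate it. The quadratic binomials, together with the variable of the zero word, already carry all of this information.

The code produced by Theorem~\ref{algorithm} is transverse, but Example~\ref{book} shows that it need not be well-formed. Theorem~\ref{planar} resolves this for 2-inductively pierced codes. For other codes we do not have a description of the well-formed frames, and we do not know a list of moves on plane diagrams that connects them. The same questions can be asked for convex realizations.

One could also erase more. Our proofs use the linear relations among the codewords, and so they use the affine structure of the polytope that the codewords span. We do not know whether the face lattice of this polytope already determines the crossing graph of a well-formed code.

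\end{document}
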